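\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{condition}[thm]{Condition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{expl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bref}[1]{\textbf{\ref{#1}}}
\newcommand{\beqref}[1]{\textbf{(\ref{#1})}}

\begin{document}

\title[Exact convergence conditions for cutters]{Exact convergence conditions for an extrapolated block-iterative method for finding a common fixed point of cutters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
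Censor, Reem and Zaknoon proved that an extrapolated block-iterative method finds a common fixed point of finitely many continuous cutters on a Euclidean space in two cases: when the weights are intermittent, and when they have divergent sums and the solution set has an interior point. We show that divergence of the sums is by itself necessary and sufficient. We then let the relaxation parameters approach both ends of the extrapolated range at arbitrary prescribed speeds, and characterize the weights and speeds which guarantee convergence to a solution: the value of an explicit shortest path problem has to tend to infinity. This condition gives norm convergence for regular families of cutters in any real Hilbert space, and whenever it fails there is a finite-dimensional counterexample with continuous cutters. Under linear regularity the error decays exponentially in the same value. We also obtain an exact condition for the non-extrapolated method with arbitrary relaxation parameters in $[0,2]$.
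\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background:}
Let $X$ be a real Hilbert space, let $I:=\{1,\ldots,m\}$, and let $T_i:X\to X$, $i\in I$, be operators with fixed point sets $F_i$. The common fixed point problem (CFPP) asks for a point of $F:=\cap_{i\in I}F_i$, a set which is assumed throughout to be nonempty. We study it for cutters, a class which goes back to Bauschke and Combettes \cite{BC,Combettes} and which contains orthogonal projections, subgradient projections, and firmly nonexpansive operators having a fixed point. A block-iterative method for the CFPP has the form
\begin{equation}\label{eq:Iteration}
x^{k+1}:=x^k+\lambda_k\sum_{i\in I}w_k(i)\bigl(T_i(x^k)-x^k\bigr),
\end{equation}
where the weights $w_k(i)$, $i\in I$, are nonnegative and add up to $1$. It is called extrapolated if $\lambda_k$ may exceed $2$. The natural upper limit is then $2L(x^k,w_k)$, where $L\geq 1$ is the ratio \beqref{eq:L} below, which comes from the work of Pierra \cite{Pierra}.

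Suppose first that $\dim X<\infty$ and that the $\lambda_k$ stay in a compact subinterval of $(0,2)$. Then \beqref{eq:Iteration} converges to a point of $F$ as soon as $\sum_k w_k(i)=\infty$ for every $i$. This is due to Aharoni and Censor \cite{AC} for orthogonal projections; see \cite[Theorem 5.1]{CRZ22} for continuous cutters. For $\lambda_k\in[0,2]$ which may approach the endpoints, sufficient conditions were given by Bauschke and Borwein \cite[Theorem 3.20]{BB} and by Szwarc \cite[Theorem 2]{Szwarc}.

Our starting point is the paper \cite{CRZ} of Censor, Reem and Zaknoon. There $\dim X<\infty$, the cutters are continuous, and $\lambda_k\in[\sigma,(2-\tau)L(x^k,w_k)]$ with fixed $\sigma,\tau\in(0,1]$. Convergence to a point of $F$ is proved in \cite[Theorems 4.15 and 4.16]{CRZ} under either of the following hypotheses:
\begin{enumerate}[(H1)]
\item $\sum_k w_k(i)=\infty$ for every $i\in I$, and $F$ has an interior point;
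\item there are $s\in\N$ and $\alpha>0$ such that, in any $s$ consecutive iterations, each index receives a weight of at least $\alpha$ at least once.
\end{enumerate}

Other results on extrapolation with dynamic weights have additional hypotheses too. The thesis \cite{Zaknoon}, as described in \cite[Section 4]{CRZ22}, assumes an interior point, strictly convex sets, or a uniform lower bound on the positive weights. In \cite[Section 6]{Combettes} and \cite[Section 4]{BKRZ} each index returns with bounded gaps and certain weights are bounded away from zero; restrictions of this kind also appear in the recent string-averaging result \cite[Theorem 17]{CNR}. The results \cite[Theorem 9.35]{CC} and \cite[Theorem 5.10.2]{Cegielski} allow extrapolated step sizes under regularity assumptions on the weights which are formulated through the operators. All of these conditions are sufficient ones. We are not aware of an earlier characterization of the parameters for which \beqref{eq:Iteration} solves every CFPP when $m\geq2$ and the relaxation parameters may approach the ends of their range.

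\subsection{Contribution:}
We allow
\[
\lambda_k\in[\sigma_k,(2-\tau_k)L(x^k,w_k)]
\]
with arbitrary sequences $\sigma_k,\tau_k\in[0,1]$. Call a sequence $\{j_k\}_{k=0}^\infty$ in $I$ a path if $w_k(j_k)>0$ whenever $j_{k+1}\neq j_k$. Our main result, Theorem \bref{thm:Main}, says that the method converges to a solution for all continuous cutters on Euclidean spaces, all starting points and all permitted $\lambda_k$, if and only if
\begin{equation}\label{eq:Criterion}
\sum_{k=0}^\infty\min\{\sigma_k,\tau_k\}\,w_k(j_k)+\sum_{k:\,j_{k+1}\neq j_k}\tau_k=\infty\quad\text{for every path }\{j_k\}_{k=0}^\infty.
\end{equation}
Sufficiency holds, with norm convergence, for regular families of cutters in any real Hilbert space (Definition \bref{def:Regular}), and these cutters need not be continuous.

In the setting of \cite{CRZ}, \beqref{eq:Criterion} reduces to $\sum_k w_k(i)=\infty$, $i\in I$. Hence both the interior point in (H1) and the intermittency in (H2) can be dispensed with, and what remains cannot be weakened. In that setting the iterates in fact converge for arbitrary weights (Theorem \bref{thm:Fixed}). This is the easier part of the paper. When $\tau_k\to0$, the divergence of the $m$ series $\sum_k\min\{\sigma_k,\tau_k\}w_k(i)$ is no longer enough (Example \bref{ex:Runs}).

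There are two further results. Theorem \bref{thm:Rate} shows that under linear regularity the error decays exponentially in the least possible $k$-th partial sum of \beqref{eq:Criterion}, and gives a lower bound of the same form when $0<\sigma_k\leq\tau_k\leq1/2$. Theorem \bref{thm:Classical} gives an exact condition for the non-extrapolated method with any prescribed $\lambda_k\in[0,2]$. It contains the results of \cite{AC} and \cite{Szwarc} quoted above.

\subsection{Paper layout:}
Notation is fixed in Section \bref{sec:Preliminaries}. Section \bref{sec:Cutters} contains estimates for cutters and a construction of continuous cutters with a divergent orbit. In Section \bref{sec:Algorithm} we state the algorithm and the conditions on its parameters, relate these conditions to earlier ones, and prove the theorems. Section \bref{sec:Conclusion} discusses the scope of the results.

\section{Preliminaries}\label{sec:Preliminaries}

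We write $\N_0:=\N\cup\{0\}$. The closed ball with center $x$ and radius $\rho$ is $B[x,\rho]$, the distance from $x$ to a set $C$ is $d(x,C)$, and $P_C$ is the orthogonal projection onto a nonempty closed convex set $C$. A Euclidean space is a finite-dimensional real Hilbert space.

For $i\in I$ put $v_i(x):=T_i(x)-x$. The operator $T_i$ is a \textit{cutter} if $F_i:=\Fix(T_i)$ is nonempty and $\langle x-T_i(x),q-T_i(x)\rangle\leq0$ for all $x\in X$ and $q\in F_i$, that is,
\begin{equation}\label{eq:Cutter}
\|v_i(x)\|^2\leq\langle v_i(x),q-x\rangle,\qquad x\in X,\ q\in F_i.
\end{equation}
In this case $F_i$ is closed and convex \cite[Proposition 2.6(ii)]{BC}, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Residual}
\|v_i(x)\|\leq d(x,F_i).
\end{equation}
For $K\subseteq I$ let $F_K:=\cap_{i\in K}F_i$, with $F_\emptyset:=X$. By a \textit{family of cutters} we always mean cutters $\{T_i\}_{i\in I}$ with $F=F_I\neq\emptyset$.

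A \textit{weight function} is a map $w:I\to[0,1]$ with $\sum_{i\in I}w(i)=1$, and we write $w(S):=\sum_{i\in S}w(i)$ for $S\subseteq I$. For $\lambda\geq0$ let $T_{w,\lambda}(x):=x+\lambda\sum_{i\in I}w(i)v_i(x)$, and let
\begin{equation}\label{eq:L}
L(x,w):=\frac{\sum_{i\in I}w(i)\|v_i(x)\|^2}{\|\sum_{i\in I}w(i)v_i(x)\|^2},
\end{equation}
with $L(x,w):=1$ if the denominator vanishes. By convexity, $L(x,w)\geq1$. If the denominator vanishes, then so does the numerator, as one sees by averaging \beqref{eq:Cutter} with $q\in F$. Consequently, the quantities
\[
A(x,w,\lambda):=\lambda\sum_{i\in I}w(i)\|v_i(x)\|^2,\qquad
E(x,w,\lambda):=2A(x,w,\lambda)-\|T_{w,\lambda}(x)-x\|^2
\]
always satisfy
\begin{equation}\label{eq:AE}
\|T_{w,\lambda}(x)-x\|^2=\frac{\lambda}{L(x,w)}A(x,w,\lambda),\qquad
E(x,w,\lambda)=\Bigl(2-\frac{\lambda}{L(x,w)}\Bigr)A(x,w,\lambda).
\end{equation}

\begin{defin}\label{def:Regular}
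A family of cutters is \texttt{regular} if, for every nonempty $K\subseteq I$ and every bounded sequence $\{y^n\}_{n=0}^\infty$ with $\max_{i\in K}\|v_i(y^n)\|\to0$, one has $d(y^n,F_K)\to0$. It is \texttt{linearly regular} on a set $W\subseteq X$, with constant $\kappa\geq1$, if $d(x,F_K)\leq\kappa\max_{i\in K}\|v_i(x)\|$ for all $x\in W$ and all nonempty $K\subseteq I$.
\end{defin}

\begin{rem}\label{rem:Regular}
Suppose that $X$ is Euclidean and that, for each $i$, the relations $y^n\to y$ and $v_i(y^n)\to0$ imply $y\in F_i$. Then the family is regular, because all cluster points of a sequence as in Definition \bref{def:Regular} lie in $F_K$. In particular, \textit{every family of continuous cutters on a Euclidean space is regular}. In a general Hilbert space a family is regular if each $T_i$ is boundedly regular \cite{CRZalas} and every subfamily of $\{F_i\}_{i\in I}$ is boundedly regular. The latter property is the innate bounded regularity used by Bauschke \cite{Bauschke} for random products.
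\end{rem}

\section{Results related to cutters}\label{sec:Cutters}

Up to and including Lemma \bref{lem:f}, $\{T_i\}_{i\in I}$ is a family of cutters on a real Hilbert space. The first lemma is standard when $z\in F$ (compare \cite[Proposition 3.8]{CRZ}). We need it for arbitrary $z$.

\begin{lem}\label{lem:Basic}
For all $x,z\in X$, every weight function $w$ and every $\lambda\geq0$,
\[
\|T_{w,\lambda}(x)-z\|^2\leq\|x-z\|^2-E(x,w,\lambda)+2\lambda\sum_{i\in I}w(i)\|v_i(x)\|\,d(z,F_i).
\]
\end{lem}
\begin{proof}
Taking $q:=P_{F_i}(z)$ in \beqref{eq:Cutter} gives $\langle v_i(x),x-z\rangle\leq-\|v_i(x)\|^2+\|v_i(x)\|d(z,F_i)$. It remains to insert this in
\[
\|T_{w,\lambda}(x)-z\|^2=\|x-z\|^2+2\lambda\sum_{i\in I}w(i)\langle v_i(x),x-z\rangle+\|T_{w,\lambda}(x)-x\|^2.\qedhere
\]
\end{proof}

Fix a ball $B:=B[q,R]$ with $q\in F$ and $R>0$. Since $q$ lies in every $F_K$, each $x\in B$ satisfies $P_{F_K}(x)\in B$ and $\|v_i(x)\|\leq d(x,F_i)\leq R$ for all $K$ and $i$.

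\begin{defin}\label{def:Scale}
A \texttt{scale} for $B$ is a list of positive numbers $\rho_0,\ldots,\rho_m$ such that for $0\leq\nu<m$ one has $8\rho_\nu\leq\rho_{\nu+1}$ and
\[
x\in B,\quad \emptyset\neq K\subseteq I,\quad \max_{i\in K}\|v_i(x)\|\leq4\rho_\nu\quad\Longrightarrow\quad d(x,F_K)\leq\rho_{\nu+1}/2.
\]
\end{defin}

A regular family has a scale with any prescribed $\rho_m>0$: choose $\rho_{m-1},\ldots,\rho_0$ in this order. If the family is linearly regular on $B$ with constant $\kappa$, then one can take $\rho_\nu:=(8\kappa)^{\nu-m}\rho_m$. By \beqref{eq:Residual}, every scale satisfies, for $x\in B$, $K\subseteq I$ and $i\in I\setminus K$,
\begin{equation}\label{eq:Enlarge}
d(x,F_K)\leq2\rho_{|K|},\quad\|v_i(x)\|\leq4\rho_{|K|}\quad\Longrightarrow\quad d(x,F_{K\cup\{i\}})\leq\rho_{|K|+1}/2.
\end{equation}

A scale for $B$ is fixed in the next two lemmata. The first one splits the constraints into nearly satisfied and uniformly violated ones. Such a splitting near a cluster point is the idea of \cite{AC}, and induction on the number of sets under innate regularity appears in \cite{Bauschke,GT}.

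\begin{lem}\label{lem:Local}
For every $x\in B$ there are $K\subseteq I$ and $z\in F_K\cap B$ such that, with $\rho:=\rho_{|K|}$, one has $\|x-z\|\leq\rho$, and every $y\in B\cap B[z,2\rho]$ satisfies
\[
\|v_i(y)\|\leq2\rho\quad(i\in K),\qquad\qquad\|v_i(y)\|>4\rho\quad(i\notin K).
\]
\end{lem}
\begin{proof}
Among the sets $K$ with $d(x,F_K)\leq\rho_{|K|}$, one of which is the empty set, choose one of largest cardinality, and let $z:=P_{F_K}(x)$. The inequality for $i\in K$ follows from \beqref{eq:Residual}. If $\|v_i(y)\|\leq4\rho$ for some $i\notin K$, then \beqref{eq:Enlarge}, applied to $y$, gives
\[
d(x,F_{K\cup\{i\}})\leq\|x-y\|+\rho_{|K|+1}/2\leq3\rho+\rho_{|K|+1}/2\leq\rho_{|K|+1},
\]
contrary to the choice of $K$.
\end{proof}

The next lemma provides a substitute for the squared distance to $F_J$. Its advantage is that its increments are bounded by \textit{squared} residuals, without any linear regularity. For $J,K\subseteq I$ and $x\in X$ define
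\begin{equation}\label{eq:f}
\psi_K(x):=\min\Bigl\{1,\max\Bigl\{0,\frac{d(x,F_K)^2}{\rho_{|K|}^2}-1\Bigr\}\Bigr\},\qquad
f_J(x):=\min_{J\subseteq K\subseteq I}\psi_K(x).
\end{equation}

\begin{lem}\label{lem:f}
Let $x\in B$ and $J\subseteq I$. Then:
\begin{enumerate}[(i)]
\item $0\leq f_J(x)\leq1$ and $f_\emptyset(x)=0$. If $d(x,F)\geq2\rho_m$, then $f_I(x)=1$.
\item $f_{J\cup\{j\}}(x)\leq f_J(x)+\|v_j(x)\|^2/(16\rho_0^2)$ for every $j\in I$.
\item If $w$ is a weight function and $0\leq\lambda\leq2L(x,w)$, then
\[
f_J(T_{w,\lambda}(x))\leq f_J(x)+\frac{R}{2\rho_0^3}\,\lambda\sum_{i\notin J}w(i)\|v_i(x)\|^2.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is immediate from \beqref{eq:f}, and the other parts are trivial if $f_J(x)=1$. Suppose that $f_J(x)<1$, and let $K\supseteq J$ be a set of largest cardinality with $\psi_K(x)=f_J(x)$. Then $d(x,F_K)<2\rho_{|K|}$. We claim that
\begin{equation}\label{eq:Outside}
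\|v_i(x)\|>4\rho_0\quad\text{for all }i\notin K.
\end{equation}
Indeed, otherwise \beqref{eq:Enlarge} gives $\psi_{K\cup\{i\}}(x)=0$ for some $i\notin K$, and $K\cup\{i\}$ is a larger minimizer.

If $j\in K$, then $f_{J\cup\{j\}}(x)\leq\psi_K(x)=f_J(x)$. If $j\notin K$, then the right-hand side in Part (ii) exceeds $1$ by \beqref{eq:Outside}. This proves Part (ii).

For Part (iii), apply Lemma \bref{lem:Basic} with $z:=P_{F_K}(x)\in B$. Here $E(x,w,\lambda)\geq0$ by \beqref{eq:AE}, and $d(z,F_i)$ is zero for $i\in K$ and at most $R$ otherwise. Together with \beqref{eq:Outside}, this yields
\[
d(T_{w,\lambda}(x),F_K)^2-d(x,F_K)^2\leq2R\lambda\sum_{i\notin K}w(i)\|v_i(x)\|\leq\frac{R}{2\rho_0}\lambda\sum_{i\notin J}w(i)\|v_i(x)\|^2.
\]
The assertion follows, since $f_J\leq\psi_K$ and $\psi_K$ is a nondecreasing $\rho_0^{-2}$-Lipschitz function of $d(\cdot,F_K)^2$.
\end{proof}

We now turn to the construction of cutters. Given a nonempty closed convex cone $C$, let $C^+:=\{v\mid\langle v,q\rangle\geq0\text{ for all }q\in C\}$. We call a vector $v$ \textit{$C$-admissible at $x$} if
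\[
v\in C^+\qquad\text{and}\qquad\|v\|^2\leq-\langle v,x\rangle.
\]
Such a vector satisfies $\|v\|^2\leq\langle v,q-x\rangle$ for all $q\in C$, as in \beqref{eq:Cutter}. The $C$-admissible vectors at $x$ form a convex set, which is $\{0\}$ when $x\in C$.

\begin{lem}\label{lem:Extension}
Let $C$ be a nonempty closed convex cone in a Euclidean space $X$, let $Z\subseteq X$ be nonempty and closed, and let $V:Z\to X$ be continuous. Suppose that $V(x)$ is $C$-admissible at $x$ for all $x\in Z$, and that $V(x)\neq0$ for $x\in Z\setminus C$. Then there is a continuous cutter $T:X\to X$ with $\Fix(T)=C$ and $T(x)=x+V(x)$ for all $x\in Z$.
\end{lem}
\begin{proof}
Extend $V$ continuously to $X$ by the Tietze theorem, and compose the extension with $P_{C^+}$. This gives a continuous $V_0:X\to C^+$ which equals $V$ on $Z$. Let $V_1(x)$ be the projection of $-x$ onto the segment $[0,V_0(x)]$. The map $V_1$ is continuous: this is clear at points where $V_0\neq0$, and at the other points it follows from $\|V_1\|\leq\|V_0\|$. The variational inequality for this projection, tested at $0$, shows that $V_1(x)$ is $C$-admissible at $x$. Moreover, $V_1=V$ on $Z$, because $\|V(x)\|^2\leq\langle V(x),-x\rangle$ there.

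The vector $V_2(x):=P_C(x)-x$ is also $C$-admissible at $x$, since $C$ is a cone. Put $\chi(x):=\min\{1,d(x,Z)\}$ and $v:=(1-\chi)V_1+\chi V_2$. Then $v$ is continuous, extends $V$, and is $C$-admissible at every point. In particular, it vanishes on $C$. It does not vanish on $Z\setminus C$, and for $x\notin Z\cup C$ we have $-\langle v(x),x\rangle\geq\chi(x)\|V_2(x)\|^2>0$. Thus $T(x):=x+v(x)$ is as required.
\end{proof}

The following proposition supplies the counterexamples for both of our characterizations. Its orbit makes short steps at the times in $Q$, moves part of its norm into an auxiliary plane at the times in $G$, and is almost reflected at the times in $D$.

\begin{prop}\label{prop:Orbit}
For $k\in\N_0$ let $w_k$ be a weight function, let $\lambda_k\geq0$ and $\tau_k\in(0,1]$, and let $\emptyset\neq S_k\subseteq I$. Put $b_k:=\lambda_kw_k(S_k)$ and $b'_k:=\lambda_k-b_k$. Suppose that $N\in\N_0$, that $\lambda_k\leq2$ for $k<N$, and that $\{k\mid k\geq N\}$ is the disjoint union of sets $Q$, $G$ and $D$ with the following properties:
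\begin{enumerate}[(a)]
\item $D$ is infinite, $b_k\leq2$ for $k\in D$, and $S_{k+1}=S_k$ for $k\in Q\cup G$.
\item $b_k>0$ and $b'_k=4$ for $k\in G$.
\item $\sum_{k\geq N}g_k\leq3/4$, where $g_k:=2^{-k}+b_k$ on $Q$, $g_k:=\tau_kb_k$ on $G$, and $g_k:=2^{-k}+4(2-b_k)$ on $D$.
\item If $k_0:=N$ and $k_{n+1}:=1+\min\{k\in D\mid k\geq k_n\}$, then the numbers $h_n:=\sum_{k_n\leq k<k_{n+1}-1}b_k$ are at most $1/100$ and tend to $0$.
\end{enumerate}
Then there are a Euclidean space $X$, continuous cutters $\{T_i\}_{i\in I}$ on $X$ with $F=\{0\}$, and a nonconvergent sequence satisfying \beqref{eq:Iteration}, such that
\begin{equation}\label{eq:OrbitL}
\lambda_k=(2-\tau_k)L(x^k,w_k)\quad(k\in G),\qquad\lambda_k\leq(b_k+\tau_k)L(x^k,w_k)\quad(k\in D).
\end{equation}
If all the $S_k$ are singletons, then $\dim X\leq4m+2$.
\end{prop}

\begin{proof}
We may assume that $S_k=S_N$ for $k<N$. We first construct the sets $F_i$, then the orbit, and finally the operators.

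\textbf{Step 1: the sets.} Let $\mathcal{A}:=\{S_k\mid k\in\N_0\}\times\{0,1\}$, a finite set. Let $X$ be the orthogonal sum of a plane $Y$ and of copies $X_{(S,e)}$ of $\R^2$, one for each $(S,e)\in\mathcal{A}$. If the $S_k$ are singletons, then $\dim X\leq4m+2$. Let $F_i$ consist of the vectors whose $Y$-component is zero, whose other coordinates are nonnegative, and whose $X_{(S,e)}$-component is zero whenever $i\in S$. These are closed convex cones, and their intersection is $\{0\}$ because each $S$ is nonempty.

We encode the future of the orbit in its position, by the usual device of symbolic dynamics. Let $\Omega\subseteq\mathcal{A}^{\N_0}$ be the compact set of all sequences whose second entries alternate between $0$ and $1$. Label the elements of $\mathcal{A}$ by $0,\ldots,|\mathcal{A}|-1$ and read $\omega\in\Omega$ as an expansion in base $|\mathcal{A}|+1$. This gives a continuous injection $\theta:\Omega\to[0,1]$. Put
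\[
u(\omega):=(\cos\theta(\omega),\sin\theta(\omega))\in X_{\omega_0}.
\]
This map is a homeomorphism of $\Omega$ onto a compact set $U$ of unit vectors with nonnegative coordinates. The left shift on $\Omega$ therefore induces a continuous map $\phi:U\to U$, and $\phi(u)\perp u$ for all $u\in U$. Let $U_i$ be the set of all $u(\omega)$ for which $\omega_0=(S,e)$ with $i\in S$. It is open and closed in $U$. We have $U\setminus U_i\subseteq F_i$, $Y\subseteq F_i^+$, and
\begin{equation}\label{eq:Dual}
au+a'\phi(u)+y\in F_i^+\qquad(u\in U_i,\ a\in\R,\ a'\geq0,\ y\in Y).
\end{equation}
Let $u_0\in U$ correspond to the sequence $\{(S_{k_n},n\bmod2)\}_{n=0}^\infty$, and let $u_{n+1}:=\phi(u_n)$. For $k_n\leq k<k_{n+1}$ we have $u_n\in U_i$ if and only if $i\in S_k$.

\textbf{Step 2: the orbit.} We construct points $x^k$ and nonzero vectors $\xi_k\in X$, $\eta_k\in Y$ such that
\begin{equation}\label{eq:Step}
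x^{k+1}=x^k+b_k\xi_k+b'_k\eta_k.
\end{equation}
The vector $\xi_k$ will be $F_i$-admissible at $x^k$ for $i\in S_k$, the vector $\eta_k$ will be $F_i$-admissible at $x^k$ for all $i$, and $\|x^{k+1}\|<\|x^k\|$ will hold whenever $\lambda_k>0$. Write $A_k:=b_k\|\xi_k\|^2+b'_k\|\eta_k\|^2$ and $\delta_n:=\max\{\sqrt{h_n},1/(n+10)\}$. Then $\delta_n\leq1/10$ and $\delta_n\to0$. For $k_n\leq k<k_{n+1}$ we shall have
\begin{equation}\label{eq:Form}
\begin{gathered}
x^k=\alpha_n\bigl((1-t_k)u_n+t_ku_{n+1}\bigr)+y^k,\qquad y^k\in Y,\\
1/3\leq\alpha_n\leq1,\qquad0\leq t_k\leq h_n/2,\qquad\delta_n\leq\|y^k\|\leq3\delta_n,
\end{gathered}
\end{equation}
with $t_{k_n}=0$ and $\|y^{k_n}\|=2\delta_n$. We start from a unit vector $x^N$ of this form, and each step with $k\geq N$ will lower $\|x^k\|^2$ by at most $g_k$. By (c), this keeps $\|x^k\|$ in $[1/2,1]$.

Suppose that $x^k$ has been constructed, where $k_n\leq k<k_{n+1}$. If $k\in Q\cup G$, then put
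\[
\xi_k:=\alpha_n(1/2-t_k)(u_{n+1}-u_n).
\]
Direct computation gives $-\langle\xi_k,x^k\rangle=\|\xi_k\|^2\in(0,1/2]$, so $\xi_k$ is admissible by \beqref{eq:Dual}. Also $t_{k+1}=t_k+b_k(1/2-t_k)\in[t_k,t_k+b_k/2]$, which yields the bound on $t_{k+1}$ in \beqref{eq:Form}. The squared norm of the component orthogonal to $Y$ drops by $b_k(2-b_k)\|\xi_k\|^2\in[0,b_k]$.

\textit{Case $k\in Q$.} Let $\eta_k:=-sy^k$, where $s\in(0,1)$ is so small that $b'_ks<1$ and $\|y^k\|^2-\|y^{k+1}\|^2\leq2^{-k}\delta_n^2$. This vector is admissible. The total drop of the squared norm is at most $g_k$, and it is positive if $\lambda_k=b_k+b'_k>0$.

\textit{Case $k\in G$.} Define $r_k>0$ by
\[
(8+4\tau_k)r_k^2=b_k(2-\tau_k-b_k)\|\xi_k\|^2.
\]
Then $r_k^2\leq b_k/8\leq\delta_n^2\leq\|y^k\|^2$. Since $Y$ is a plane, there is $\eta_k\in Y$ with $\|\eta_k\|=r_k$ and $\langle\eta_k,y^k\rangle=-r_k^2$. It is admissible, and because $b'_k=4$,
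\[
\|y^{k+1}\|^2-\|y^k\|^2=8r_k^2\leq b_k.
\]
The definition of $r_k$ gives
\begin{equation}\label{eq:RatioG}
\|x^{k+1}-x^k\|^2=b_k^2\|\xi_k\|^2+16r_k^2=(2-\tau_k)A_k.
\end{equation}
Hence $\|x^k\|^2-\|x^{k+1}\|^2=2A_k-(2-\tau_k)A_k=\tau_kA_k$. This number is in $(0,g_k]$, since $0<A_k\leq b_k/2+4r_k^2\leq b_k$.

Starting from time $k_n$, the steps of these two kinds lower $\|y^k\|^2$ by at most $2\delta_n^2$ in total and raise it by at most $h_n\leq\delta_n^2$ in total. Thus $\|y^k\|^2$ stays in $[2\delta_n^2,5\delta_n^2]$, in accordance with \beqref{eq:Form}.

\textit{Case $k\in D$,} that is, $k=k_{n+1}-1$. By (a) and (c), $1<b_k\leq2$. Choose $y^{k+1}\in Y$ of norm $2\delta_{n+1}$, and put $x^{k+1}:=\alpha_{n+1}u_{n+1}+y^{k+1}$, where $\alpha_{n+1}>0$ is determined by $\|x^{k+1}\|^2=\|x^k\|^2-g_k$. Note that $1\geq\alpha_{n+1}^2\geq1/4-1/25>1/9$. For $s\geq0$ let
\[
\eta_k:=-sy^k,\qquad\xi_k:=(x^{k+1}-x^k-b'_k\eta_k)/b_k.
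\]
The coefficient of $u_{n+1}$ in $\xi_k$ is $(\alpha_{n+1}-\alpha_nt_k)/b_k>0$. So $\xi_k\neq0$, and $\xi_k\in F_i^+$ for $i\in S_k$ by \beqref{eq:Dual}. For $s=0$ we have $\|x^{k+1}-x^k\|^2=b_kA_k$ and $b_k\|\xi_k\|^2\leq\|x^{k+1}-x^k\|^2\leq4$, whence
\[
2b_k\bigl(-\langle\xi_k,x^k\rangle-\|\xi_k\|^2\bigr)=g_k-b_k(2-b_k)\|\xi_k\|^2\geq2^{-k}>0.
\]
By continuity we can fix $s\in(0,1)$ such that $b'_ks\leq1$, both vectors are admissible, and
\begin{equation}\label{eq:RatioD}
\|x^{k+1}-x^k\|^2\leq(b_k+\tau_k)A_k.
\end{equation}

It remains to treat $k<N$, which we do backwards. Write $x^{k+1}=p^{k+1}+y^{k+1}$, where $p^{k+1}$ is a positive multiple of $u_0$ and $0\neq y^{k+1}\in Y$. Put $p^k:=p^{k+1}/(1-b_k/4)$, $y^k:=y^{k+1}/(1-b'_k/4)$ and $x^k:=p^k+y^k$; this is possible since $\lambda_k\leq2$. Then $\xi_k:=-p^k/4$ and $\eta_k:=-y^k/4$ have all the required properties.

\textbf{Step 3: the operators.} Let $\alpha:=\lim_k\|x^k\|\geq1/2$. Let $k\to\infty$, with $n$ determined by $k_n\leq k<k_{n+1}$. By \beqref{eq:Form} and (d), we have $t_k\to0$, $y^k\to0$ and $\alpha_n\to\alpha$. Moreover, $\|\eta_k\|\leq\|y^k\|$ for all $k$, and along $D$ we have $b_k\to2$ and $\|b'_k\eta_k\|\leq\|y^k\|$. Therefore
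\begin{equation}\label{eq:Limits}
x^k-\alpha u_n\to0,\qquad\xi_k-\frac{\alpha}{2}(u_{n+1}-u_n)\to0,\qquad\eta_k\to0.
\end{equation}
It follows that $Z:=\{x^k\mid k\in\N_0\}\cup\alpha U$ is compact. The points $x^k$ with $\lambda_k>0$ exhaust the orbit, and their norms decrease strictly to $\alpha$. So they are distinct, lie outside $\alpha U$, and are isolated in $Z$. For these points and for $u\in U$ define
\[
V_i(x^k):=\begin{cases}\xi_k,&i\in S_k,\\ \eta_k,&i\notin S_k,\end{cases}
\qquad
V_i(\alpha u):=\begin{cases}\frac{\alpha}{2}(\phi(u)-u),&u\in U_i,\\0,&u\notin U_i.\end{cases}
\]
The map $V_i$ is continuous on $\alpha U$, and \beqref{eq:Limits} shows that it is continuous on $Z$. Its values are $F_i$-admissible (on $\alpha U_i$ use \beqref{eq:Dual} and $\phi(u)\perp u$), and it vanishes only at points of $F_i$. Lemma \bref{lem:Extension} provides continuous cutters $T_i$ with $\Fix(T_i)=F_i$ and $v_i=V_i$ on $Z$.

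For these cutters \beqref{eq:Step} coincides with \beqref{eq:Iteration}, and $A_k=A(x^k,w_k,\lambda_k)$. Since $A_k>0$ on $G\cup D$, \beqref{eq:OrbitL} follows from \beqref{eq:AE}, \beqref{eq:RatioG} and \beqref{eq:RatioD}. Finally, the sequence does not converge, by \beqref{eq:Limits} and $\|u_{n+1}-u_n\|=\sqrt2$.
\end{proof}

\section{The extrapolated block-iterative algorithm and the convergence theorems}\label{sec:Algorithm}

The algorithm below is \cite[Algorithm 4.1]{CRZ}, except that the two positive constants which restrict the relaxation parameters there are replaced by sequences.

\begin{algorithm}\label{alg:Main}\textbf{(Extrapolated block iterations with variable margins).}

\noindent\textbf{Input:} A family of cutters $\{T_i\}_{i\in I}$ on a real Hilbert space $X$, a point $x^0\in X$, weight functions $\{w_k\}_{k=0}^\infty$, and two sequences $\{\sigma_k\}_{k=0}^\infty$ and $\{\tau_k\}_{k=0}^\infty$ in $[0,1]$, called the margins.

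\noindent\textbf{Iterative step:} For $k\in\N_0$, choose any $\lambda_k\in[\sigma_k,(2-\tau_k)L(x^k,w_k)]$ and put $x^{k+1}:=T_{w_k,\lambda_k}(x^k)$.
\end{algorithm}

The interval for $\lambda_k$ always contains $1$. From now on,
\[
\eps_k:=\min\{\sigma_k,\tau_k\},\qquad A_k:=A(x^k,w_k,\lambda_k),\qquad E_k:=E(x^k,w_k,\lambda_k).
\]

\begin{defin}\label{def:Path}
Let $\ell\leq n$ be in $\N_0$. A \texttt{path} on $[\ell,n]$ is a list $j_\ell,\ldots,j_n\in I$ such that $w_k(j_k)>0$ at every \texttt{switching time}, that is, at every $k$ with $j_{k+1}\neq j_k$. Its \texttt{cost} is
\[
\sum_{k=\ell}^{n-1}\eps_kw_k(j_k)+\sum_{\ell\leq k<n,\ j_{k+1}\neq j_k}\tau_k.
\]
We denote the least cost of a path on $[\ell,n]$ by $\Gamma(\ell,n)$, and put $\Gamma_n:=\Gamma(0,n)$. Infinite paths $\{j_k\}_{k=0}^\infty$ and their costs are defined in the same way.
\end{defin}

\begin{rem}\label{rem:Recursion}
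One may think of $j_k$ as a constraint which $x^k$ violates substantially. Keeping it violated reduces the squared distance to a solution by an amount of order at least $\eps_kw_k(j_k)$. When it has positive weight, a near reflection can exchange it for another violated constraint, at a price of order $\tau_k$.

The numbers $\Gamma(\ell,n)$ do not depend on the operators, and dynamic programming computes them with $O(m)$ operations per iteration. Indeed, let $c_k(j)$ be the least cost of a path on $[\ell,k]$ which ends at $j$. Then $c_\ell=0$, $\Gamma(\ell,k)=\min_jc_k(j)$, and
\begin{equation}\label{eq:Recursion}
\begin{gathered}
c_{k+1}(j)=\min\{c'_k(j),\mu_k+\tau_k\},\quad\text{where}\\
c'_k(j):=c_k(j)+\eps_kw_k(j),\qquad\mu_k:=\min\{c'_k(i)\mid w_k(i)>0\}.
\end{gathered}
\end{equation}
\end{rem}

We consider three conditions. The first is that of Aharoni and Censor, the second concerns Algorithm \bref{alg:Main}, and the third concerns \beqref{eq:Iteration} with a prescribed sequence $\lambda_k\in[0,2]$.

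\begin{condition}\label{cond:Sum}
$\sum_{k=0}^\infty w_k(i)=\infty$ for every $i\in I$.
\end{condition}

\begin{condition}\label{cond:Gamma}
$\lim_{n\to\infty}\Gamma_n=\infty$.
\end{condition}

\begin{condition}\label{cond:Sets}
For every sequence $\{S_k\}_{k=0}^\infty$ of nonempty subsets of $I$ and every $D\subseteq\N_0$ which contains all $k$ with $S_{k+1}\neq S_k$,
\begin{equation}\label{eq:Sets}
\sum_{k\notin D}\lambda_kw_k(S_k)+\sum_{k\in D}\bigl(2-\lambda_kw_k(S_k)\bigr)=\infty.
\end{equation}
\end{condition}

\begin{lem}\label{lem:Gamma}
\begin{enumerate}[(i)]
\item For $\ell\leq n\leq n'$ one has $\Gamma(\ell,n+1)\leq\Gamma(\ell,n)+1$ and
\[
\Gamma(\ell,n)+\Gamma(n,n')\leq\Gamma(\ell,n')\leq\Gamma(\ell,n)+\Gamma(n,n')+2.
\]
\item There is an infinite path whose cost on $[0,n]$ is at most $\Gamma_n+2$ for every $n$. Consequently, Condition \bref{cond:Gamma} is equivalent to \beqref{eq:Criterion}.
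\end{enumerate}
\end{lem}
\begin{proof}
The first two inequalities follow by prolonging a path without a switch and by splitting a path, respectively. For the third, follow an optimal path on $[\ell,n]$ and stay at its last index $j$ until the first $k\in[n,n')$ with $w_k(j)>0$, or until $n'$ if there is none. The waiting costs nothing. From time $k+1$ on, follow an optimal path for $[n,n']$. Step $k$ costs at most $2$, and Part (i) follows.

By Part (i), an optimal path on $[0,n']$ costs at most $\Gamma_{n'}-\Gamma(n,n')\leq\Gamma_n+2$ on $[0,n]$. Since $I$ is finite, a diagonal argument as $n'\to\infty$ gives the required infinite path. The equivalence follows because $\Gamma_n$ is nondecreasing and is a lower bound for the cost of every infinite path.
\end{proof}

\begin{rem}\label{rem:Compare}
Constant paths show that Condition \bref{cond:Gamma} implies $\sum_k\eps_kw_k(i)=\infty$ for all $i$. If $\inf_k\tau_k>0$, then a path of finite cost is eventually constant and $\eps_k$ is comparable to $\sigma_k$. In that case Condition \bref{cond:Gamma} is equivalent to $\sum_k\sigma_kw_k(i)=\infty$, $i\in I$. In particular, \textit{for constant positive margins, Conditions \bref{cond:Sum} and \bref{cond:Gamma} coincide}. Both (H1) and (H2) imply Condition \bref{cond:Sum}. If (H2) holds and $\eps_k$ is nonincreasing, then every path on $[\ell,\ell+s]$, constant or not, costs at least $\alpha\eps_{\ell+s}$, so Condition \bref{cond:Gamma} is equivalent to $\sum_k\eps_k=\infty$.

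Condition \bref{cond:Sets} reduces to Condition \bref{cond:Sum} if the $\lambda_k$ stay in a compact subinterval of $(0,2)$. For $m=1$ it is the classical condition $\sum_k\lambda_k(2-\lambda_k)=\infty$ \cite{Groetsch}. In \cite[Theorem 2]{Szwarc}, time is divided into consecutive windows, in each of which every $i$ has $\beta_k(i):=\lambda_kw_k(i)>0$ at least once. The hypothesis is that the sum, over the windows, of the least value in the window of
\[
\frac{2\beta_k(i)(2-\lambda_k)}{\beta_k(i)+2-\lambda_k},\qquad\beta_k(i)>0,
\]
is infinite. This fraction is at most $2\min\{\beta_k(i),2-\lambda_k\}$. So each window, whether or not it meets $D$, contributes at least half of its least value to \beqref{eq:Sets}, and Condition \bref{cond:Sets} follows.
\end{rem}

\begin{expl}\label{ex:Runs}
Let $m\geq2$ and $\sigma_k=\tau_k=(k+1)^{-p}$, where $0<p\leq1$. Divide $\N_0$ into consecutive runs of lengths $1,2,3,\ldots$, and during the $n$-th run give weight $1$ to the index $i_n\equiv n\pmod m$. In this run $\eps_k$ is of order $n^{-2p}$, so $\sum_k\eps_kw_k(i)=\infty$ for all $i$. Nevertheless, Condition \bref{cond:Gamma} holds if and only if $p\leq1/2$. Indeed, during any $m$ consecutive runs a path either switches or meets a weight equal to $1$, and so its cost is at least a positive multiple of $\sum_nn^{-2p}$. On the other hand, the path which switches from $i_n$ to $i_{n+1}$ at the first step of the $n$-th run has cost at most a multiple of this sum.
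\end{expl}

\begin{expl}\label{ex:Reflect}
Let $m=2$, give weight $1$ successively to the indices $1,1,2,2,1,1,2,2,\ldots$, and let $\lambda_k$ be $1/2$ for even $k$ and $2$ for odd $k$. All terms in \beqref{eq:Sets} are multiples of $1/2$. If the first two steps of a period contribute nothing, then neither is in $D$ and $S_k=\{2\}$, so the third step contributes at least $1/2$. Thus Condition \bref{cond:Sets} holds. Every window containing both indices contains a step with $\lambda_k=2$, so neither \cite{AC} nor \cite[Theorem 2]{Szwarc} applies.
\end{expl}

We first record the usual consequences of Fej\'er monotonicity.

\begin{prop}\label{prop:Fejer}
Let $\{x^k\}_{k=0}^\infty$ be generated by Algorithm \bref{alg:Main}. Then:
\begin{enumerate}[(i)]
\item $E_k\geq\tau_kA_k$ and $E_k\geq\eps_k\sum_{i\in I}w_k(i)\|v_i(x^k)\|^2$.
\item For every $\ell$ one has $\sum_{k\geq\ell}E_k\leq d(x^\ell,F)^2$, and $x^k\in B[P_F(x^\ell),d(x^\ell,F)]$ for all $k\geq\ell$.
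\item The sequence $d(x^k,F)$ is nonincreasing. If it tends to $0$, then $\{x^k\}_{k=0}^\infty$ converges in norm to a point of $F$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $L:=L(x^k,w_k)$. We have $2-\lambda_k/L\geq\tau_k$. Moreover, $\lambda_k(2-\lambda_k/L)$ is at least $\sigma_k$ if $\lambda_k\leq L$, and at least $\tau_k$ if $\lambda_k>L\geq1$. Part (i) now follows from \beqref{eq:AE}. Lemma \bref{lem:Basic} gives $\|x^{k+1}-q\|^2\leq\|x^k-q\|^2-E_k$ for all $q\in F$, which implies Part (ii) and the monotonicity in Part (iii). If $d(x^k,F)\to0$, then the sequence is Cauchy by Part (ii), and its limit lies in the closed set $F$.
\end{proof}

The next proposition is the main estimate. It shows that an orbit can stay away from $F$ only if there is a cheap path.

\begin{prop}\label{prop:Estimate}
Let $\{x^k\}_{k=0}^\infty$ be generated by Algorithm \bref{alg:Main}, let $\ell\leq n$, and suppose that $R:=d(x^\ell,F)>0$. Let $\rho_0,\ldots,\rho_m$ be a scale for $B:=B[P_F(x^\ell),R]$. If $d(x^n,F)\geq2\rho_m$, then
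\[
\Gamma(\ell,n)\leq\frac{R^2}{16\rho_0^2}+\frac{R^3}{2\rho_0^3}.
\]
\end{prop}
\begin{proof}
By Proposition \bref{prop:Fejer}, $x^k\in B$ for $k\geq\ell$. For $c:I\to[0,\infty)$ write $\{c>t\}:=\{j\in I\mid c(j)>t\}$, and consider the Choquet integral \cite{Choquet}
\[
\Phi(c,x):=\int_0^\infty f_{\{c>t\}}(x)\,dt,
\]
where $f_J$ is from \beqref{eq:f}. The integrand is a step function, and it vanishes for large $t$ because $f_\emptyset=0$. Let $c_k$, $c'_k$ and $\mu_k$ be as in \beqref{eq:Recursion}.

If a single value $c(j)$ is raised by $s\geq0$, then $\{c>t\}$ changes only for $t$ in an interval of length $s$, where it gains the element $j$. By Lemma \bref{lem:f}(ii), $\Phi(c,x^k)$ grows by at most $s\|v_j(x^k)\|^2/(16\rho_0^2)$. Raising the values one at a time and using Proposition \bref{prop:Fejer}(i), we obtain
\begin{equation}\label{eq:Phi1}
\Phi(c'_k,x^k)\leq\Phi(c_k,x^k)+\frac{\eps_k}{16\rho_0^2}\sum_{j\in I}w_k(j)\|v_j(x^k)\|^2\leq\Phi(c_k,x^k)+\frac{E_k}{16\rho_0^2}.
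\end{equation}

By \beqref{eq:Recursion}, the set $\{c_{k+1}>t\}$ is empty for $t\geq\mu_k+\tau_k$, and it equals $J(t):=\{c'_k>t\}$ for $t<\mu_k+\tau_k$. If $t<\mu_k$, then $J(t)$ contains every $i$ with $w_k(i)>0$, and Lemma \bref{lem:f}(iii) gives $f_{J(t)}(x^{k+1})\leq f_{J(t)}(x^k)$. On the remaining interval $[\mu_k,\mu_k+\tau_k)$ the same lemma gives $f_{J(t)}(x^{k+1})\leq f_{J(t)}(x^k)+RA_k/(2\rho_0^3)$. Hence
\begin{equation}\label{eq:Phi2}
\Phi(c_{k+1},x^{k+1})\leq\Phi(c'_k,x^k)+\frac{R\,\tau_kA_k}{2\rho_0^3}\leq\Phi(c'_k,x^k)+\frac{R\,E_k}{2\rho_0^3}.
\end{equation}

Since $\Phi(c_\ell,x^\ell)=0$ and $\sum_{k\geq\ell}E_k\leq R^2$, summation of \beqref{eq:Phi1} and \beqref{eq:Phi2} yields
\[
\Phi(c_n,x^n)\leq\frac{R^2}{16\rho_0^2}+\frac{R^3}{2\rho_0^3}.
\]
Finally, $\{c_n>t\}=I$ for $t<\Gamma(\ell,n)$, and $f_I(x^n)=1$ by Lemma \bref{lem:f}(i). Thus $\Gamma(\ell,n)\leq\Phi(c_n,x^n)$.
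\end{proof}

For the converse direction we need a fact about series.

\begin{lem}\label{lem:Thin}
Let $a_k,\tau_k\geq0$ satisfy $\sum_k\tau_ka_k<\infty$. Then there are a set $D'\subseteq\{k\mid a_k>0\}$ with $\sum_{k\in D'}\tau_k<\infty$ and a nondecreasing sequence of positive numbers $M_k\to\infty$ such that $\sum_{k=\ell}^na_k\leq1/M_\ell$ whenever $[\ell,n]\cap D'=\emptyset$.
\end{lem}
\begin{proof}
Choose $M_k$ tending to infinity so slowly that $\sum_kM_k\tau_ka_k<\infty$, and put $s_k:=\sum_{r<k}M_ra_r$. For $t\in[0,1)$ let $D_t$ be the set of all $k$ for which $[s_k,s_{k+1})$ meets $t+\mathbb{Z}$. Then $a_k>0$ on $D_t$, and $\{t\mid k\in D_t\}$ has measure at most $M_ka_k$. So $\int_0^1\sum_{k\in D_t}\tau_k\,dt<\infty$, and we take $D':=D_t$ for some $t$ at which the integrand is finite. If $[\ell,n]$ misses $D'$, then $[s_\ell,s_{n+1})$ misses $t+\mathbb{Z}$, whence $M_\ell\sum_{k=\ell}^na_k\leq s_{n+1}-s_\ell\leq1$.
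\end{proof}

We come to the convergence theorems. In view of Remarks \bref{rem:Regular} and \bref{rem:Compare}, the first one already contains both convergence theorems of \cite{CRZ}.

\begin{thm}\label{thm:Fixed}
Let $\{T_i\}_{i\in I}$ be a regular family of cutters on a real Hilbert space, and suppose that $\inf_k\tau_k>0$. Then, for arbitrary weights, every sequence generated by Algorithm \bref{alg:Main} converges in norm. Its limit belongs to $F_i$ for each $i$ with $\sum_k\lambda_kw_k(i)=\infty$. In particular, if also $\inf_k\sigma_k>0$ and Condition \bref{cond:Sum} holds, then the limit belongs to $F$.
\end{thm}
\begin{proof}
We may assume that $R:=d(x^0,F)>0$. By Proposition \bref{prop:Fejer}, the sequence lies in $B:=B[P_F(x^0),R]$ and $\sum_kA_k<\infty$. Given $\delta>0$, take a scale for $B$ with $\rho_m=\delta$, and then $N$ with $(R/(2\rho_0))\sum_{k\geq N}A_k\leq3\rho_0^2$. Apply Lemma \bref{lem:Local} to $x^N$ to get $K$, $z$ and $\rho$. If $x^k\in B[z,2\rho]$, then Lemmata \bref{lem:Basic} and \bref{lem:Local} give
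\[
\|x^{k+1}-z\|^2-\|x^k-z\|^2\leq2R\lambda_k\sum_{i\notin K}w_k(i)\|v_i(x^k)\|\leq\frac{R}{2\rho_0}A_k.
\]
By induction, $\|x^k-z\|^2\leq\rho^2+3\rho_0^2\leq4\rho^2\leq4\delta^2$ for all $k\geq N$. As $\delta$ was arbitrary, the sequence is Cauchy. Let $x^*$ be its limit. If $\sum_k\lambda_kw_k(i)=\infty$, then $\sum_kA_k<\infty$ forces $v_i(x^k)\to0$ along a subsequence, and regularity gives $d(x^*,F_i)=0$.
\end{proof}

\begin{thm}\label{thm:Main}
Let $\{w_k\}_{k=0}^\infty$ be weight functions on $I=\{1,\ldots,m\}$, and let $\{\sigma_k\}_{k=0}^\infty$ and $\{\tau_k\}_{k=0}^\infty$ be arbitrary sequences in $[0,1]$. The following assertions are equivalent:
\begin{enumerate}[(i)]
\item Condition \bref{cond:Gamma}, or equivalently \beqref{eq:Criterion}, holds.
\item For every regular family of cutters on a real Hilbert space, every sequence generated by Algorithm \bref{alg:Main} converges in norm to a point of $F$.
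\item For every family of continuous cutters on a Euclidean space of dimension at most $4m+2$, every sequence generated by Algorithm \bref{alg:Main} converges to a point of $F$.
\end{enumerate}
For constant positive margins, each of them is equivalent to Condition \bref{cond:Sum}.
\end{thm}
\begin{proof}
The implication (ii)$\Rightarrow$(iii) and the last assertion follow from Remarks \bref{rem:Regular} and \bref{rem:Compare}.

\textbf{Proof of (i)$\Rightarrow$(ii):} Suppose that $d_\infty:=\lim_kd(x^k,F)>0$. Proposition \bref{prop:Estimate}, with $\ell=0$ and a scale with $\rho_m=d_\infty/2$, bounds $\Gamma_n$ independently of $n$. This contradicts (i). Hence $d_\infty=0$, and Proposition \bref{prop:Fejer}(iii) applies.

\textbf{Proof of (iii)$\Rightarrow$(i):} Suppose that (i) fails. By Lemma \bref{lem:Gamma}, there is an infinite path $\{j_k\}_{k=0}^\infty$ of finite cost.

\textbf{Case 1:} $\sum_k\sigma_kw_k(j)<\infty$ for some $j\in I$. Take $\lambda_k:=\sigma_k$ and
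\begin{equation}\label{eq:Line}
X:=\R,\qquad T_j(x):=3x/4,\qquad T_i(x):=x\quad(i\neq j),\qquad x^0:=1.
\end{equation}
These are continuous cutters with $F=\{0\}$, while $x^n=\prod_{k<n}(1-\lambda_kw_k(j)/4)$ has a positive limit. So (iii) fails.

\textbf{Case 2:} $\sum_k\sigma_kw_k(j)=\infty$ for all $j\in I$. Replacing $\tau_k$ by $\max\{\tau_k,2^{-k}\}$ keeps the cost of the path finite and can only shrink the intervals allowed for $\lambda_k$. We may therefore assume that $\tau_k>0$ for all $k$. Put $a_k:=w_k(j_k)$ if $\tau_k<\sigma_k$, and $a_k:=0$ otherwise. Then $\sum_k\tau_ka_k<\infty$ and
\begin{equation}\label{eq:Split}
\sigma_kw_k(j_k)\leq a_k+\eps_kw_k(j_k).
\end{equation}
Take $D'$ and $M_k$ from Lemma \bref{lem:Thin}, and let $D$ be the union of $D'$ with the set of switching times of the path. Then $\sum_{k\in D}\tau_k<\infty$, and $w_k(j_k)>0$ on $D$. The set $D$ is infinite. Otherwise the path would be eventually constant and $\sum_ka_k$ would be finite by Lemma \bref{lem:Thin}, so \beqref{eq:Split} would put us in Case 1.

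Let $S_k:=\{j_k\}$, $G:=\{k\notin D\mid a_k>0\}$ and $Q:=\N_0\setminus(D\cup G)$. For all large $k$ we have $a_k\leq1/M_k\leq1/2$ if $k\in G$, and $\tau_k\leq1/2$ if $k\in D$. For such $k$ put
\[
\lambda_k:=\sigma_k\quad(k\in Q),\qquad\lambda_k:=\frac{4}{1-a_k}\quad(k\in G),\qquad\lambda_k:=\frac{2-2\tau_k}{w_k(j_k)}\quad(k\in D).
\]
We check the hypotheses of Proposition \bref{prop:Orbit}, using its notation. The numbers $b_k$, $k\in Q$, are summable by \beqref{eq:Split}. On $G$ we have $b'_k=4$ and $0<b_k\leq8a_k$, and on $D$ we have $2-b_k=2\tau_k$. Thus the $g_k$ are summable. Furthermore, by Lemma \bref{lem:Thin},
\[
h_n\leq\frac{8}{M_{k_n}}+\sum_{k\in Q,\ k\geq k_n}b_k.
\]
Consequently, (a)--(d) hold if we take $N$ large enough, intersect $Q$, $G$ and $D$ with $[N,\infty)$, and put $\lambda_k:=\sigma_k$ for all $k<N$.

We obtain continuous cutters on a space of dimension at most $4m+2$ and a nonconvergent sequence satisfying \beqref{eq:Iteration}. For $k\in G\cup D$ we have $\sigma_k\leq1\leq\lambda_k\leq(2-\tau_k)L(x^k,w_k)$ by \beqref{eq:OrbitL}, and for all other $k$ we have $\lambda_k=\sigma_k$. So this sequence is generated by Algorithm \bref{alg:Main}, and (iii) fails.
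\end{proof}

The numbers $\Gamma_k$ also govern the speed of convergence.

\begin{thm}\label{thm:Rate}
\begin{enumerate}[(i)]
\item Suppose that the family of cutters is linearly regular on the ball $B[P_F(x^0),2d(x^0,F)]$ with constant $\kappa$, and put $\gamma:=34(8\kappa)^{3m}$. Then every sequence generated by Algorithm \bref{alg:Main} from $x^0$ satisfies
\[
d(x^k,F)\leq2^{1-\Gamma_k/\gamma}\,d(x^0,F),\qquad k\in\N_0.
\]
\item Suppose that $0<\sigma_k\leq\tau_k\leq1/2$ for all $k$, and let the weights be arbitrary. Then there are a family of (not necessarily continuous) cutters on $\R^m$, linearly regular on $\R^m$ with constant $2\sqrt m$, and a sequence generated by Algorithm \bref{alg:Main}, such that $d(x^0,F)=1$ and $d(x^k,F)\geq\exp(-\Gamma_k-2)$ for all $k$.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Proof of Part (i):} Let $R:=d(x^\ell,F)>0$. By Proposition \bref{prop:Fejer} and the nonexpansivity of $P_F$, the ball $B[P_F(x^\ell),R]$ is contained in $B[P_F(x^0),2d(x^0,F)]$. So it has the scale $\rho_\nu:=(8\kappa)^{\nu-m}R/4$, for which the bound in Proposition \bref{prop:Estimate} equals $(8\kappa)^{2m}+32(8\kappa)^{3m}\leq\gamma-3$. Therefore
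\[
\Gamma(\ell,n)>\gamma-3\quad\Longrightarrow\quad d(x^n,F)\leq d(x^\ell,F)/2,
\]
and this is also true if $R=0$. Let $\ell_0:=0$, and let $\ell_{r+1}$ be the first $n$ with $\Gamma(\ell_r,n)>\gamma-3$, or $\infty$ if there is none. By Lemma \bref{lem:Gamma}(i), $\Gamma(\ell_r,\ell_{r+1})\leq\gamma-2$ when $\ell_{r+1}<\infty$, and for $\ell_r\leq k<\ell_{r+1}$,
\[
\Gamma_k\leq r(\gamma-2)+2r+\gamma-3<(r+1)\gamma.
\]
Since $d(x^k,F)\leq2^{-r}d(x^0,F)$ for these $k$, the estimate follows.

\textbf{Proof of Part (ii):} Let $F_i:=\{x\in[0,\infty)^m\mid x_i=0\}$, so that $F=\{0\}$. Let $e_1,\ldots,e_m$ be the standard basis, and let $\{j_k\}_{k=0}^\infty$ be the path from Lemma \bref{lem:Gamma}(ii). Put $x^k:=r_ke_{j_k}$, where $r_0:=1$ and
\[
\begin{array}{lll}
r_{k+1}:=(1-\sigma_kw_k(j_k)/2)r_k,&\xi_k:=-x^k/2,&\text{if }j_{k+1}=j_k,\\[2pt]
r_{k+1}:=\sqrt{1-\tau_k}\,r_k,&\xi_k:=(x^{k+1}-x^k)/(2-\tau_k),&\text{if }j_{k+1}\neq j_k.
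\end{array}
\]
In both cases $\xi_k$ is $F_{j_k}$-admissible at $x^k$; in the second case this is because $\|\xi_k\|^2=r_k^2/(2-\tau_k)=-\langle\xi_k,x^k\rangle$. The points $x^k$ with $w_k(j_k)>0$ have distinct norms. At these points define $T_{j_k}(x^k):=x^k+\xi_k$, and in all other cases let $T_i(x):=P_{F_i}(x)$. Each $T_i$ is a cutter with fixed point set $F_i$, and $\|v_i(x)\|\geq d(x,F_i)/2$. Since $d(x,F_K)^2\leq\sum_{i\in K}d(x,F_i)^2$, the family is linearly regular with constant $2\sqrt m$.

We have $v_i(x^k)=0$ for $i\neq j_k$, and so $L(x^k,w_k)=1/w_k(j_k)$ at switching times. Hence the sequence is generated by Algorithm \bref{alg:Main}, with $\lambda_k=(2-\tau_k)L(x^k,w_k)$ at switching times and $\lambda_k=\sigma_k$ otherwise. Finally, $1-t/2\geq\exp(-t)$ and $\sqrt{1-t}\geq\exp(-t)$ on $[0,1/2]$. As $\eps_k=\sigma_k$, it follows that $-\log r_k$ is at most the cost of the path on $[0,k]$, and hence at most $\Gamma_k+2$.
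\end{proof}

In the last theorem there is no extrapolation, and the relaxation parameters themselves are prescribed.

\begin{thm}\label{thm:Classical}
Let $\{w_k\}_{k=0}^\infty$ be weight functions and let $\{\lambda_k\}_{k=0}^\infty$ be an arbitrary sequence in $[0,2]$. The following assertions are equivalent:
\begin{enumerate}[(i)]
\item Condition \bref{cond:Sets} holds.
\item For every regular family of cutters on a real Hilbert space and every $x^0$, the sequence \beqref{eq:Iteration} converges in norm to a point of $F$.
\item For every family of continuous cutters on a Euclidean space and every $x^0$, the sequence \beqref{eq:Iteration} converges to a point of $F$.
\end{enumerate}
\end{thm}
\begin{proof}
Again (ii) implies (iii) by Remark \bref{rem:Regular}.

\textbf{Proof of (i)$\Rightarrow$(ii):} The sequence is generated by Algorithm \bref{alg:Main} with zero margins, so Proposition \bref{prop:Fejer} applies. Suppose that $d_\infty:=\lim_kd(x^k,F)>0$. Let $R:=d(x^0,F)$, take a scale for $B[P_F(x^0),R]$ with $\rho_m=d_\infty/2$, and choose $N$ with $(R^2/(2\rho_0^2))\sum_{k\geq N}E_k\leq3\rho_0^2$.

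We attach a triple $(K,z,\rho)$ to each $k\geq N$. At time $N$ it is given by Lemma \bref{lem:Local}, applied to $x^N$. Given the triple at time $k$, put $S_k:=I\setminus K$ and $b_k:=\lambda_kw_k(S_k)$. If $b_k\leq1$, keep the triple. If $b_k>1$, put $k$ in $D$ and obtain the next triple by applying Lemma \bref{lem:Local} to $x^{k+1}$. Each $S_k$ is nonempty, because all iterates are at distance greater than $\rho_m$ from $F$.

Suppose that $x^k\in B[z,2\rho]$ for the triple attached to $k$. With $\beta_i:=\lambda_kw_k(i)$, the usual variance identity gives
\[
E_k=(2-\lambda_k)\sum_{i\in I}\beta_i\|v_i(x^k)\|^2+\sum_{i<j}\beta_i\beta_j\|v_i(x^k)-v_j(x^k)\|^2.
\]
By Lemma \bref{lem:Local}, both $\|v_i(x^k)\|$ and $\|v_i(x^k)-v_j(x^k)\|$ are at least $2\rho_0$ for $i\in S_k$ and $j\notin S_k$. Hence
\begin{equation}\label{eq:EnergySets}
E_k\geq4\rho_0^2\bigl((2-\lambda_k)b_k+b_k(\lambda_k-b_k)\bigr)=4\rho_0^2b_k(2-b_k)\geq4\rho_0^2\min\{b_k,2-b_k\}.
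\end{equation}
If in addition $k\notin D$, then Lemma \bref{lem:Basic} and \beqref{eq:EnergySets} give
\[
\|x^{k+1}-z\|^2-\|x^k-z\|^2\leq2R^2b_k\leq\frac{R^2}{2\rho_0^2}E_k.
\]
Whenever a new triple is chosen, the current iterate lies in $B[z,\rho]$. By induction and the choice of $N$, we thus have $x^k\in B[z,2\rho]$, and so \beqref{eq:EnergySets}, for every $k\geq N$. For $k<N$ let $S_k:=I$ and put $k$ in $D$. Since $\sum_kE_k<\infty$, the left-hand side of \beqref{eq:Sets} is finite, contrary to (i). Hence $d_\infty=0$, and (ii) follows.

\textbf{Proof of (iii)$\Rightarrow$(i):} Suppose that the left-hand side of \beqref{eq:Sets} is finite for some $\{S_k\}_{k=0}^\infty$ and $D$. If $D$ is finite, then $S_k$ is eventually constant. In that case $\sum_k\lambda_kw_k(j)<\infty$ for some $j$, and the example \beqref{eq:Line} contradicts (iii). If $D$ is infinite, then for large $N$ the hypotheses of Proposition \bref{prop:Orbit} hold with $D\cap[N,\infty)$ in place of $D$, with $G:=\emptyset$, and with $\tau_k:=1$. Its conclusion contradicts (iii).
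\end{proof}

\section{Concluding remarks}\label{sec:Conclusion}
Theorems \bref{thm:Main} and \bref{thm:Classical} determine which parameters make the block-iterative method, with or without extrapolation, solve every CFPP given by continuous cutters on a Euclidean space. For fixed margins the answer is the Aharoni--Censor condition, so extrapolation requires nothing more of the weights. For vanishing margins one must also take into account near reflections which exchange one violated constraint for another.

The necessity statements concern the class of all continuous cutters. We do not claim that the same conditions are necessary for a smaller class, such as orthogonal projections. In infinite dimensions regularity cannot simply be omitted, since even alternating projections may fail to converge in norm \cite{Hundal}. Our results do not cover weak convergence without regularity, strings of operators, or perturbed iterations, for which see \cite{BKRZ,CRZ22,Combettes}. Finally, the constant $\gamma$ in Theorem \bref{thm:Rate} has not been optimized.

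\end{document}
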